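# The Information Limits of Neural Controlled Differential Equations Under Irregular and Noisy Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural controlled differential equations (Neural CDEs) are designed for irregularly sampled signals, and irregularity is usually treated as a loss of information. For drivers of bounded speed, Gusev, Romanenkova and Zaytsev showed that deterministic adaptive sampling cannot determine the output with error below order $N^{-1}$, where $N$ is the number of measurements. We show that $N$ independent uniform times give root-mean-square error of order $N^{-3/2}$, which no randomized adaptive policy can improve. For $s$-Hölder drivers with $1/2<s\le1$, independent times multiply the deterministic exponent by exactly $3/2$, and bursty times can do better still. The gain comes from rare triples of nearby measurements, and linear interpolation does not realize it. We then determine the minimax rates for fixed, independent and actively chosen times, jointly in the budget and the noise level. The bounds match up to constants, apart from a logarithm for active sensing of noisy Lipschitz drivers. They hold in every input dimension, for every smooth CDE whose output is not a function of the driver's endpoint.

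## 1. Introduction

A Neural CDE turns discrete measurements into a continuous path and uses that path to drive a hidden state (Kidger et al., 2020). The measurements do not reveal the signed area that the true signal traces between observation times. Gusev, Romanenkova and Zaytsev (2026) quantified the resulting uncertainty for nondegenerate planar CDEs. Over deterministic adaptive policies, the best worst-case error is of order $N^{-1}$ under bounded speed and $N^{-2}$ under bounded speed and acceleration. A uniform grid attains both rates.

The data that motivate Neural CDEs usually have random observation times and noisy values. One might expect random times to be worse than a grid, since they leave larger gaps. In fact they are better by a power of $N$, provided the noise is small.

Three nearby measurements form a triangle whose orientation shows how the signal turns at that time scale. Among $N$ independent times there are about $N^3h^2$ triples of diameter $h$. Such a record therefore samples the missing area at all scales down to $N^{-3/2}$, whereas a grid stops at $N^{-1}$. We give an exact formula that assigns these triangles their correct weights. We also prove that the far more numerous close pairs cannot improve the resulting rate.

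The paper makes four contributions.

- **Recovery of unobserved area.** An integral identity expresses the area of a path through inscribed triangles. It gives an explicit estimator that uses five consecutive measurements at a time.
- **Minimax limits of irregular sampling.** Independent times give the sharp rates $N^{-3/2}$ under bounded speed, $N^{-5/2}$ under bounded speed and acceleration, and $N^{-\frac32(2s-1)}$ for $s$-Hölder drivers with $1/2<s<1$. One estimator attains all of them without knowing the regularity.
- **Minimax limits under noise.** We find the joint dependence on budget and noise for three observation models. At bounded speed and constant noise, the rate is $N^{-2/5}$ for fixed or independent times. Active sensing attains $N^{-1/2}$ up to a logarithm.
- **Bursty observation times.** For a family of clustered designs, the sharp exponent improves with clustering until it reaches the limit for all policies.

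## 2. Related Work

**Neural CDEs and discrete observations.** Morrill et al. (2022) compare interpolation schemes. Bleistein et al. (2023) bound the effect of discretization and noise on signatures, and Bleistein and Guilloux (2024) give sampling-dependent bounds for Neural CDEs. The closest work is Gusev et al. (2026). Our first-variation identity and deterministic lower bound follow their arguments. Our state update is a second-order scheme of the kind used by Morrill et al. (2021) and Walker et al. (2024). Those methods compute areas from the interpolated data, and we supply different areas.

**Randomized information.** Randomization gains a factor $N^{-1/2}$ in quadrature (Bakhvalov, 1959) and for ordinary differential equations (Heinrich and Milla, 2008; Kruse and Wu, 2017). Independent points can attain this gain for integration in Sobolev spaces (Krieg et al., 2022). We use Bakhvalov's random-sign argument, the martingale analysis of randomized solvers, and multilevel allocation (Giles, 2008). Our problem is bilinear at leading order, and below Lipschitz regularity independent points realize only part of the gain. The idea that random times reveal frequencies above the mean sampling rate goes back to Shapiro and Silverman (1960).

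**Quadratic functionals and random design.** Signed area is a quadratic functional involving half a derivative. Our high-noise exponent for passive designs is the one suggested by Bickel and Ritov (1988) and Donoho and Nussbaum (1990), and its lower bound uses the standard mixture argument. In variance estimation, close design points are known to make random designs better than grids (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). Shen et al. use flat-topped bumps and a design supported on their tops. We keep the design uniform and use such bumps at many scales.

**Curvature of Lipschitz paths.** Lemma 4.2 is a form of the Fourier estimate for Menger curvature due to Melnikov and Verdera (1995). It removes a logarithm from the rate $N^{-3/2}$.

## 3. Problem Formulation

**Controlled dynamics.** Fix $d\ge2$, vector fields $V_1,\dots,V_d\in C_b^4(\mathbb R^m;\mathbb R^m)$, a readout $g\in C_b^2(\mathbb R^m)$ and an initial state $z_0$. A driver $X:[0,1]\to\mathbb R^d$ with $X_0=0$ determines

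$$
dZ_t=\sum_{j=1}^d V_j(Z_t)\,dX_t^j,\qquad Z_0=z_0,\qquad F(X)=g(Z_1),
$$

with integrals in the sense of Young. For fixed $L,M>0$, the class $\mathcal X^s$ consists of the drivers satisfying

$$
\begin{aligned}
&|X_t-X_u|\le L|t-u|^s &&\text{if } \tfrac12<s\le1,\\
&|\dot X_t|\le L,\quad |\dot X_t-\dot X_u|\le M|t-u|^{s-1} &&\text{if } 1<s\le2.
\end{aligned}
$$

The cases $s=1,2$ are the two classes of Gusev et al. (2026). We call $F$ *path-dependent* if two drivers in $\mathcal X^s$ have the same endpoint and different outputs.

**Observation models.** As in that paper, $X_1$ is known exactly and at no cost. An output that is not path-dependent is therefore known without error. In addition we observe

$$
Y_j=X_{\tau_j}+\sigma\xi_j,\qquad j=1,\dots,N,
$$

together with the times $\tau_j$. The $\xi_j$ are independent standard Gaussian vectors, and $\sigma\in[0,1]$ is known. We consider three models for the times.

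- **Fixed** (fix): any deterministic times chosen in advance.
- **Independent** (iid): independent uniform times on $[0,1]$.
- **Active** (act): each time may depend on earlier observations and on auxiliary randomness.

Repeated times are allowed. The minimax error in each model is

$$
\mathfrak R_N^{\bullet}=\inf\ \sup_{X\in\mathcal X^s}\bigl(\mathbb E_X|\widehat F-F(X)|^2\bigr)^{1/2},
$$

where the infimum is over estimators and over the designs the model permits. The driver is fixed before the times are drawn.

Throughout, $N$ is sufficiently large. Constants may depend on the CDE and on $s,L,M$, but not on $N$, $\sigma$ or $X$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

## 4. Geometry of Area Recovery

### 4.1 Area as an integral of triangles

Write $x\wedge y=xy^\top-yx^\top$. The area matrices of a path and of a triangle are

$$
A(W)=\tfrac12\int(W-W_0)\wedge dW,\qquad
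\triangle(x,y,z)=\tfrac12(x\wedge y+y\wedge z+z\wedge x).
$$

For $X\in\mathcal X^s$, an inscribed triangle spanning time $r$ has area $O(r^\vartheta)$, where

$$
\vartheta=\min\{2s,\ s+1\}.
$$

Consider a block of time, translated to $[0,\ell]$, and two *anchors* $x,x'\in\mathbb R^d$ that approximate the values at its ends. The *anchored path* $W$ runs straight from $x$ to $X_0$, follows $X$ to $X_\ell$, and runs straight to $x'$.

**Proposition 4.1 (Triangle formula).** *For every driver in $\mathcal X^s$, every block and all anchors,*

$$
\begin{aligned}
A(W)={}&\frac1\ell\int_0^\ell\triangle(x,X_u,x')\,du
+\iint_{u<v}\left(\frac{\triangle(x,X_u,X_v)}{v^2}+\frac{\triangle(X_u,X_v,x')}{(\ell-u)^2}\right)du\,dv\\
&+2\iiint_{u<v<w}\frac{\triangle(X_u,X_v,X_w)}{(w-u)^3}\,du\,dv\,dw.
\end{aligned}\tag{1}
$$

*All variables range over $(0,\ell)$, and the integrals converge absolutely.*

This is Archimedes' exhaustion by triangles, averaged over uniformly random splitting times. For Lipschitz paths, the last integrand is also square integrable.

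**Lemma 4.2 (Curvature bound).** *If $|\dot X|\le L$ on $[0,\ell]$, then*

$$
\iiint_{u<v<w}\frac{|\triangle(X_u,X_v,X_w)|^2}{(w-u)^6}\,du\,dv\,dw\le CL^4\ell.
$$

For exact measurements at independent times, use every fourth measurement in time order as an anchor. Each complete block then contains three times $u_1<u_2<u_3$, with values $Y_1,Y_2,Y_3$. Put $q_k(r)=r^{-k}\mathbf 1_{\{r\ge h\}}$ and estimate (1) by

$$
\begin{aligned}
\widehat A={}&\frac13\sum_j\triangle(x,Y_j,x')
+\frac{\ell^2}6\sum_{j<k}\Bigl(q_2(u_k)\triangle(x,Y_j,Y_k)+q_2(\ell-u_j)\triangle(Y_j,Y_k,x')\Bigr)\\
&+\frac{\ell^3}3\,q_3(u_3-u_1)\,\triangle(Y_1,Y_2,Y_3).
\end{aligned}\tag{2}
$$

If the final block has fewer than three interior times, set $\widehat A=0$ there.

### 4.2 From estimated areas to predictions

Let $0=t_0<\dots<t_n=1$ be knots with anchors $x_i$, where $x_0=0$, $x_n=X_1$ and $|x_i|\le L$. Let $W^i$ be the anchored path on block $i$, and put

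$$
A_i=A(W^i),\quad \ell_i=t_{i+1}-t_i,\quad
\delta_i=|x_i-X_{t_i}|+|x_{i+1}-X_{t_{i+1}}|,\quad \omega_i=\ell_i^s+\delta_i.
$$

Write $e^{x\cdot V}$ for the time-one flow of $\sum_jx^jV_j$. With $[V_j,V_k]=DV_kV_j-DV_jV_k$, set $\mathcal B(z)A=\sum_{j<k}A^{jk}[V_j,V_k](z)$. Our estimators have the form

$$
\hat z_0=z_0,\qquad
\hat z_{i+1}=e^{(x_{i+1}-x_i)\cdot V}\hat z_i+\mathcal B(\hat z_i)\widehat A_i,\qquad
\widehat F=g(\hat z_n).\tag{3}
$$

The anchors and area estimates will not depend on the CDE, so one preprocessing step serves every model.

**Proposition 4.3 (Propagation of area errors).** *Let $(\mathcal F_i)$ be a filtration. Suppose that the knots and anchors are $\mathcal F_0$-measurable and that $\widehat A_i$ is $\mathcal F_{i+1}$-measurable. For $s\le1$,*

$$
\|\widehat F-F(X)\|_2\le C\Bigl\|\sum_i\omega_i^3\Bigr\|_2
+C\Bigl\|\sum_i\bigl|\mathbb E[\widehat A_i\mid\mathcal F_i]-A_i\bigr|\Bigr\|_2
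+C\Bigl(\sum_i\mathbb E\operatorname{Var}(\widehat A_i\mid\mathcal F_i)\Bigr)^{1/2},
$$

*where variances are summed over matrix entries. For $s>1$ and exact anchors, the same bound holds with $\ell_i^{s+2}$ in place of $\omega_i^3$.*

The three statements of this section are proved in Appendix A.

## 5. Minimax Limits of Irregular Observation

### 5.1 Exact measurements

**Theorem 5.1 (Noise-free information limits).** *Let $1/2<s\le2$ and $\sigma=0$, and let $F$ be path-dependent. Then*

$$
\mathfrak R_N^{\rm fix}\asymp N^{1-\vartheta},\qquad
\mathfrak R_N^{\rm iid}\asymp N^{-\frac32(\vartheta-1)}+N^{\frac12-\vartheta},\qquad
\mathfrak R_N^{\rm act}\asymp N^{\frac12-\vartheta}.
$$

*The first lower bound also holds for deterministic adaptive policies. The second rate is attained by (2) and (3) with $h=N^{-3/2}$. This estimator does not depend on $s,L,M$. It retains its rate when the times are independent with an unknown positive $\tfrac12$-Hölder density on $[0,1]$, with a constant depending on that density.*

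| Driver | Deterministic | Independent | Active |
|---|---|---|---|
| $s$-Hölder, $\frac12<s<1$ | $N^{-(2s-1)}$ | $N^{-\frac32(2s-1)}$ | $N^{-(2s-1)-\frac12}$ |
| Bounded speed | $N^{-1}$ | $N^{-3/2}$ | $N^{-3/2}$ |
| Bounded speed and acceleration | $N^{-2}$ | $N^{-5/2}$ | $N^{-5/2}$ |

**Failure of linear interpolation.** For $s\le1$, let $X$ traverse a circle of radius $cN^{-s}$ exactly $N$ times at constant speed. For small $c$ it lies in $\mathcal X^s$, and its area is $\pi c^2N^{1-2s}$. An inscribed polygon with $N+1$ edges has area at most $\frac12(N+1)c^2N^{-2s}$. Hence linear interpolation has area error of order $N^{1-2s}$ for every choice of times.

### 5.2 Noisy measurements

For $1/2<s\le1$, define

$$
\begin{aligned}
\rho_{\rm fix}&=\Bigl(\frac{\sigma^2}N\Bigr)^{\frac{4s-2}{4s+1}}+N^{-(2s-1)},\\
\rho_{\rm iid}&=\Bigl(\frac{\sigma^2}N\Bigr)^{\frac{4s-2}{4s+1}}+\Bigl(\frac{\sigma^{4-1/s}}{N^3}\Bigr)^{\frac{2s-1}{4s+1}}+N^{-\frac32(2s-1)},\\
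\rho_{\rm act}&=\Bigl(\frac{\sigma^2}N\Bigr)^{\frac{2s-1}{2s}}+N^{-(2s-1)-\frac12}.
\end{aligned}
$$

**Theorem 5.2 (Information limits under noise).** *Let $1/2<s\le1$ and let $F$ be path-dependent. Uniformly in $\sigma\in[0,1]$,*

$$
\mathfrak R_N^{\rm fix}\asymp\rho_{\rm fix},\qquad \mathfrak R_N^{\rm iid}\asymp\rho_{\rm iid}.
$$

*If $s<1$, then also $\mathfrak R_N^{\rm act}\asymp\rho_{\rm act}$. If $s=1$, then*

$$
c\rho_{\rm act}\le\mathfrak R_N^{\rm act}\le C\bigl(\sigma N^{-1/2}\log N+N^{-3/2}\bigr).
$$

*The fixed rate is attained on a uniform grid. The active upper bounds are attained by random times that do not depend on the observed values.*

The three terms of $\rho_{\rm iid}$ dominate, in order, for $\sigma\ge N^{-s}$, for $N^{-3s/2}\le\sigma\le N^{-s}$, and for $\sigma\le N^{-3s/2}$. In the middle regime, the informative configuration is a very close pair with a third measurement at distance about $\sigma^{1/s}$. Independent times have a strictly better rate than every fixed design exactly when $\sigma=o(N^{1/4-s})$.

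### 5.3 Bursty observation times

Let the $N+1$ gaps between observation times have the symmetric Dirichlet law with parameter $\kappa$. Independent uniform times correspond to $\kappa=1$, and smaller values produce more clustering.

**Theorem 5.3 (Information limit for bursty times).** *Let $1/2<s\le1$, $\sigma=0$, $0<\kappa<1$ and $\kappa\ne2s-1$. If $F$ is path-dependent, the minimax error under this design is of order*

$$
N^{-(2s-1)\left(1+\frac1{2\kappa}\right)}+N^{-(2s-1)-\frac12},
$$

*with constants that also depend on $\kappa$.*

For $\kappa<2s-1$, this passive design has the same rate as the best active policy. The upper bounds of all three theorems are proved in Appendix B and the lower bounds in Appendix C.

## 6. Discussion and Limitations

These results are consistent with the ambiguity certificate of Gusev et al. (2026). That certificate ranges over all paths compatible with a record, including paths built after the times are known. A path fixed in advance cannot hide its area between random times. The gain therefore relies on the times being independent of the signal.

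The endpoint is observed exactly, all channels are measured together, and the CDE is known. With noise, our estimators use $s$, $L$ and $\sigma$. We do not treat noisy drivers with $s>1$ or the boundary value $\kappa=2s-1$. We also do not determine whether the logarithm in Theorem 5.2 is necessary. The paper contains no experiments. Since (2) places large weights on rare triples, its performance at small budgets needs separate study.

## 7. Conclusion

The information that point measurements carry about a CDE depends on their smallest gaps as well as their largest. With accurate measurements, irregular times improve on every deterministic schedule by a power of the budget, and weighted triangle areas attain the optimal rate. At constant noise this passive advantage disappears, but deliberately randomized and repeated measurements still improve the exponent.

## Appendix A. Preliminaries and Geometric Results

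### A.1 Standard estimates

We use the following facts about Young equations (Friz and Victoir, 2010, Chapters 6, 10 and 11). Fix $1\le p<2$. Let $W,W'$ be continuous paths with $p$-variation norms at most $\omega,\omega'\le\omega_*$, and let $\Phi^W$ be the flow driven by $W$. The constants depend only on $p$, $\omega_*$ and the vector fields.

- **(Y1)** $\bigl|\int(W-W_0)\wedge dW'\bigr|\le C\omega\omega'$.
- **(Y2)** $\Phi^W$ is $C^2$, with first and second derivatives bounded by $C$. The solution, its Jacobian and the inverse Jacobian depend continuously on $W$ in $p$-variation, uniformly in time.
- **(Y3)** If $W$ has increment $x$, then $|\Phi^W(z)-e^{x\cdot V}z-\mathcal B(z)A(W)|\le C\omega^3$ for all $z$.

The third statement is the difference of the step-two Euler estimates for $W$ and its chord. Unless stated otherwise, we take $p=1/\min\{s,1\}$.

For $s>1$ and a piece of $X$ of duration $\ell$, the bound in (Y3) improves to $C\ell^{s+2}$. Indeed, each Euler remainder is a triple time integral of three velocity factors against a bounded Lipschitz function of the state. The velocities of $X$ and its chord differ by $O(\ell^{s-1})$, and the corresponding states differ by $O(\ell^s)$.

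We also use a consequence of bilinearity. Suppose the vertices of a triangle of diameter at most $D$ are moved by independent errors of $L^2$ norm at most $\eta$. Then

$$
\|\text{change in }\triangle\|_2\le C(D\eta+\eta^2).\tag{4}
$$

If the errors are centered, the expected area is unchanged. This last statement holds for any polygon.

### A.2 Proof of Proposition 4.1

It suffices to treat $s\le1$. Let $A(u,w)$ be the area of the part of $W$ between times $u$ and $w$. A part starting at $0$ includes the initial straight segment, and a part ending at $\ell$ includes the final one. Splitting the area integral at $v$ gives Chen's relation

$$
\triangle(X_u,X_v,X_w)=A(u,w)-A(u,v)-A(v,w),
$$

with the anchors as vertices at $0$ and $\ell$. By (Y1), for interior times,

$$
|A(u,w)|\le C(w-u)^{2s},\qquad |A(0,w)|\le Cw^s,\qquad |A(u,\ell)|\le C(\ell-u)^s.
$$

Insert Chen's relation into the right side of (1). Since $2s>1$, each resulting term is absolutely integrable, so we may collect coefficients.

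For $0<u<w<\ell$ and $r=w-u$, the triple integral gives $A(u,w)$ the coefficient

$$
2r^{-2}-\bigl(r^{-2}-(\ell-u)^{-2}\bigr)-\bigl(r^{-2}-w^{-2}\bigr)=(\ell-u)^{-2}+w^{-2}.
$$

The double integral contributes its negative. The coefficient of $A(0,w)$ is

$$
-\frac1\ell+\frac1w-\int_w^\ell v^{-2}\,dv=0,
$$

and that of $A(u,\ell)$ vanishes by symmetry. Only $A(0,\ell)$ remains, with coefficient one. ∎

### A.3 Proof of Lemma 4.2

Put $a=v-u$, $a'=w-v$, $r=a+a'$ and $f=\dot X\mathbf 1_{[0,\ell]}$. Then

$$
\triangle(X_u,X_v,X_w)=\frac{X_v-X_u}{2a}\wedge\Bigl(a\int_v^{v+a'}f-a'\int_{v-a}^vf\Bigr).
$$

For $s>1$, this identity also gives the bound $O(r^{s+1})$ stated in Section 4.1.

The first factor has norm at most $L/2$. As a function of $v$, the second is the convolution of $f$ with a kernel of mean zero, supported in $[-r,r]$, with supremum and total variation $O(r)$. The Fourier transform of this kernel is at most $Cr^2\min\{r|\xi|,(r|\xi|)^{-1}\}$. By Plancherel's theorem in $v$, the integral in the lemma is at most

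$$
CL^2\int|\hat f(\xi)|^2\int_0^\infty\min\{r|\xi|,(r|\xi|)^{-1}\}^2\,\frac{dr}r\,d\xi\le CL^4\ell.\qquad∎
$$

### A.4 Proof of Proposition 4.3

Let $\varphi_i(z)$ be the output obtained by starting from state $z$, driving straight from $x_i$ to $X_{t_i}$, and following $X$ to time $1$. By (Y2), the first two derivatives of $\varphi_i$ are uniformly bounded. A segment followed by its reversal has the identity flow. Therefore

$$
\varphi_i=\varphi_{i+1}\circ\Phi^{W^i},\qquad\varphi_0(z_0)=F(X),\qquad\varphi_n=g.
$$

Put $e_i=\widehat A_i-A_i$. The path $W^i$ has $p$-variation norm $O(\omega_i)$, so (Y3) gives

$$
\hat z_{i+1}=\Phi^{W^i}(\hat z_i)+\mathcal B(\hat z_i)e_i+O(\omega_i^3).
$$

By Taylor's formula,

$$
\varphi_{i+1}(\hat z_{i+1})-\varphi_i(\hat z_i)=c_i(e_i)+O(\omega_i^3+|e_i|^2),
$$

where $c_i$ is a uniformly bounded, $\mathcal F_i$-measurable linear form. Summing over $i$ and using that $g$ is bounded, we obtain

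$$
|\widehat F-F(X)|\le\Bigl|\sum_ic_i(e_i)\Bigr|+C\sum_i\omega_i^3+C\min\Bigl\{1,\sum_i|e_i|^2\Bigr\}.
$$

Split $e_i$ into its conditional mean and a martingale difference. Orthogonality then bounds the first term in $L^2$ by the stated bias and variance terms. The squared $L^2$ norm of the minimum is at most $\sum_i\mathbb E|e_i|^2$, which is at most the total variance plus the squared bias term. For $s>1$, use the improved form of (Y3). ∎

## Appendix B. Proofs of the Upper Bounds

For $s\le1$, define the scales

$$
H=\sigma^{1/s},\qquad b=\max\Bigl\{\frac1N,\Bigl(\frac{\sigma^2}N\Bigr)^{\frac1{2s+1}}\Bigr\},
$$

$$
h_1=\Bigl(\frac{\sigma^4}{N^2}\Bigr)^{\frac1{4s+1}},\qquad
h_2=\Bigl(\frac{\sigma^{4-1/s}}{N^3}\Bigr)^{\frac1{4s+1}},\qquad h_3=N^{-3/2}.
$$

Thus $\rho_{\rm iid}\asymp\max\{h_1,h_2,h_3\}^{2s-1}$ and $\rho_{\rm fix}\asymp\max\{h_1,N^{-1}\}^{2s-1}$. Comparing exponents gives

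$$
\frac{\sigma^2}{Nb}\le b^{2s},\qquad h_1\le b,\qquad
b^{3s-1}\le b^{2s-\frac12}\le\rho_{\rm act}\le\min\{\rho_{\rm iid},\rho_{\rm fix}\}.
$$

For $s\le1$, each construction below has $n\asymp1/b$ blocks and $\|\omega_i\|_q\le C_qb^s$ for every $q$. It follows that

$$
\Bigl\|\sum_i\omega_i^3\Bigr\|_2+\Bigl(\sum_i\mathbb E\,\omega_i^4\Bigr)^{1/2}\le C\rho_{\rm act}.\tag{5}
$$

It remains to bound the bias and variance in Proposition 4.3. We let $\mathcal F_0$ contain the data defining the knots and anchors, and let $\mathcal F_i$ also contain the data used for the first $i$ area estimates. Noisy anchors are projected onto the ball of radius $L$, which does not increase their errors.

### B.1 Independent times with small noise

Let $s\le1$ and $\sigma\le N^{-s}$. Then $b=1/N$, and $h=\max\{h_1,h_2,h_3\}$ satisfies $h\le1/N$.

Use every fourth ordered measurement as a knot and anchor. Then $\|\ell_i\|_q\le C_q/N$ and $\|\delta_i\|_q\le C_q\sigma$. Given $\mathcal F_0$, the complete blocks are independent, and each contains three independent uniform times. An incomplete final block contributes bias $O(N^{-\vartheta})$ in $L^2$, which is negligible. Fix a complete block and condition on $\mathcal F_0$.

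**Truncation.** In the double and triple integrals of (1), discard the triangles spanning time less than $h$. Since $|\triangle(x,X_u,X_v)|\le C(\delta+v^s)v^s$ for $u<v$, and similarly at the other end, the discarded part is at most

$$
C(\ell h^{2s-1}+\delta h^s).\tag{6}
$$

The sum over blocks has $L^2$ norm at most $C(h^{2s-1}+N^{1-s}h^s)\le Ch^{2s-1}$.

**Triangles below the noise scale.** Put $H'=\min\{H,\ell\}$. For triples with $h\le w-u<H'$, use the identity

$$
\triangle(X_u,X_v,X_w)=\triangle(X_o,X_u,X_v)+\triangle(X_o,X_v,X_w)+\triangle(X_o,X_w,X_u).
$$

Average $o$ over $[0,\ell]\cap[u-H',u+H']$, an interval of length at least $H'$. In each of the three terms, integrate out the time that is not a vertex. The truncated triple integral becomes

$$
\iiint_{[0,\ell]^3}(K_1+K_2)(u,v,w)\,\triangle(X_u,X_v,X_w)\,du\,dv\,dw.
$$

Here $K_1=2q_3(w-u)\mathbf 1_{\{u<v<w,\ w-u\ge H'\}}$. The kernel $K_2$ is zero if $H'\le h$. Otherwise it is supported on triples of diameter at most $2H'$, and

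$$
0\le K_2(u,v,w)\le\frac{C}{H'\max\{h,|w-v|\}^2},\qquad
\iiint K_2^2\le\frac{C\ell}{H'h^3}.
$$

**Estimator.** Label the three times $U_1,U_2,U_3$ in random order, with observations $Y_1,Y_2,Y_3$, and set

$$
\begin{aligned}
\widehat A={}&\triangle(x,Y_1,x')
+\ell^2\mathbf 1_{\{U_1<U_2\}}\bigl(q_2(U_2)\triangle(x,Y_1,Y_2)+q_2(\ell-U_1)\triangle(Y_1,Y_2,x')\bigr)\\
&+\ell^3(K_1+K_2)(U_1,U_2,U_3)\,\triangle(Y_1,Y_2,Y_3).
\end{aligned}
$$

Its conditional mean is the truncated form of (1), so (6) bounds its bias. Averaging over the six labelings preserves the mean and does not increase the second moment. For $\sigma=0$, that average is (2).

**Second moments.** Put $\tilde\sigma=\sigma+\delta$. By (4), the first term has second moment at most $C(\ell^s+\tilde\sigma)^4$. For the pair terms the bound is

$$
C\ell^2\int_0^\ell\mathbf 1_{\{r\ge h\}}(r^s+\tilde\sigma)^4r^{-3}\,dr\le C(\ell^{4s}+\ell^2\tilde\sigma^4h^{-2}).
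$$

Almost everywhere on the support of $K_1$, the span $r=w-u$ is at least $R=\max\{h,H\}$, so $\sigma\le R^s\le r^s$. By (4), the $K_1$ term has second moment at most

$$
C\ell^3\iiint_{u<v<w,\ r\ge R}\frac{|\triangle(X_u,X_v,X_w)|^2+\sigma^2r^{2s}}{r^6}\le C\ell^4h^{4s-4}.
$$

For the first summand, we used $|\triangle|\le Cr^{2s}$ when $s<1$ and Lemma 4.2 when $s=1$. The integral of the second is $O(\ell\sigma^2R^{2s-4})=O(\ell h^{4s-4})$.

On the support of $K_2$, the observed triangle has second moment $O(\sigma^4)$. The $K_2$ term therefore has second moment at most $Ch^{-3}(\ell^4\sigma^{4-1/s}+\ell^3\sigma^4)$.

Taking expectations and summing over blocks bounds the total variance by

$$
C\Bigl(N^{1-4s}+\frac{\sigma^4}{Nh^2}+\frac{h^{4s-4}}{N^3}+\frac{\sigma^{4-1/s}}{N^3h^3}+\frac{\sigma^4}{N^2h^3}\Bigr)\le Ch^{4s-2}.
$$

The first and third terms use $h\ge h_3$, the fourth uses $h\ge h_2$, and the fifth uses $h\ge h_1$. The second is at most the fifth because $Nh\le1$. Proposition 4.3 now gives error $O(\rho_{\rm iid})$.

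### B.2 Further cases without noise

**Smoother drivers.** Let $1<s\le2$ and $h=N^{-3/2}$. Using $|\triangle|\le Cr^{s+1}$ in the preceding integrals, the estimator (2) has bias $O(\ell h^s)$ and second moment $O(\ell^{2s+2})$. Proposition 4.3 gives error

$$
O(N^{-s-1}+N^{-3s/2}+N^{-s-1/2})=O(N^{-s-1/2}).
$$

This also bounds the active risk. On a uniform grid, exact anchors and $\widehat A_i=0$ give error $O(N^{-s})$, since $|A_i|\le C\ell_i^{s+1}$ by (1).

**Unknown sampling density.** For a positive $\frac12$-Hölder density, the moment bounds on $\ell_i$ persist. The conditional density of the three times is $\ell^{-3}(1+O(\ell^{1/2}))$. Second moments therefore grow by at most a constant factor. Under uniform times, absolute integration in (1) gives $\mathbb E|\widehat A|\le C\ell^\vartheta$. The additional bias is thus $O(\ell^{\vartheta+1/2})$ per block and $O(N^{1/2-\vartheta})$ in total.

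**Dirichlet gaps.** Let $s\le1$ and $\kappa<1$, and use the same blocks. Again $\|\ell_i\|_q\le C_q/N$. Given the knots, the relative gaps of the complete blocks are independent Dirichlet$(\kappa,\kappa,\kappa,\kappa)$ vectors. The density of the ordered interior triple is at least $c\ell^{-3}(r/\ell)^{2\kappa-2}$, where $r=u_3-u_1$.

Multiply (2) by the ratio of the uniform density $6\ell^{-3}$ to this density. The bias is then the same as under uniform times. The ratio is at most $C(r/\ell)^{2-2\kappa}\le C$, so the second moment is at most

$$
C\ell^{4s}+C\ell^{2+2\kappa}\int_0^\ell\mathbf 1_{\{r\ge h\}}r^{4s-3-2\kappa}\,dr
\le C\bigl(\ell^{4s}+\ell^{2+2\kappa}h^{4s-2-2\kappa}\bigr),
$$

where we used $\kappa\ne2s-1$. With $h=N^{-1-1/(2\kappa)}$, the total variance is $O(N^{1-4s}+h^{4s-2})$. This proves the upper bound in Theorem 5.3.

### B.3 Uniform grids, and independent times with larger noise

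Let $s\le1$. On the grid $\tau_j=j/N$, take $h=\max\{h_1,1/N\}$. For independent times with $\sigma>N^{-s}$, take $h=h_1$. In both cases $h\le b$. Use $n=\lfloor1/(8b)\rfloor$ equal blocks, and divide each into $Q=\lceil b/h\rceil$ equal cells. Each cell has length between $4h$ and $Ch$.

**Anchors.** At each interior knot, average the $\lceil Nb\rceil$ nearest odd-indexed observations. Their largest distance from the knot is $O(b)$ in every $L^q$. For independent times, this holds because that distance is stochastically dominated by the uniform order statistic of the same rank. The averaged noise is $O(\sigma/\sqrt{Nb})=O(b^s)$. Hence $\|\omega_i\|_q\le C_qb^s$.

**Cell values.** On the grid, let $\hat y_j$ be the mean of the even-indexed observations in cell $I_j$. There are at least $Nh$ of them.

For independent times, retain a Poisson$(N/4)$ number of the even-indexed observations. The available sample is exceeded with probability at most $e^{-cN}$, which is negligible because $g$ is bounded. We may therefore work with a Poisson process and set, in block $i$,

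$$
\hat y_j=x_i+\frac4{N|I_j|}\sum_{\tau_k\in I_j}(Y_k-x_i).
$$

In both cases the $\hat y_j$ are independent given $\mathcal F_0$, and their conditional means $y_j$ lie in the convex hull of $X(I_j)$. Their conditional variances are at most $\nu_i=C\sigma^2/(Nh)$ on the grid and $\nu_i=C(\sigma^2+\omega_i^2)/(Nh)$ in the Poisson case. In the latter case $b^s\le\sigma$. Thus in both cases $\mathbb E\nu_i^2\le C\sigma^4/(Nh)^2$.

Let $\widehat A_i$ be the area of the polygon $x_i,\hat y_1,\dots,\hat y_Q,x_{i+1}$.

**Bias.** The conditional mean of $\widehat A_i$ is the area of the polygon with the $y_j$ in place of the $\hat y_j$. By Chen's relation, the polygon through $x_i$, the $Q+1$ values of $X$ at the cell boundaries, and $x_{i+1}$ has area $A_i+O(Qh^{2s})$. Move these $Q+1$ vertices to $y_1,y_1,y_2,\dots,y_Q$. Each moves by $O(h^s)$.

Moving one vertex by $\eta$ changes the area by $\frac12\eta\wedge(\text{next vertex}-\text{previous vertex})$. The bias is therefore $O(Qh^{2s}+\omega_ih^s)$. Its sum over blocks is $O(h^{2s-1}+b^{s-1}h^s)=O(h^{2s-1})$ in $L^2$.

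**Variance.** Put $\eta_j=\hat y_j-y_j$, $y_0=x_i$ and $y_{Q+1}=x_{i+1}$. The centered estimate is

$$
\tfrac12\sum_{j=1}^Q\eta_j\wedge(y_{j+1}-y_{j-1})+\tfrac12\sum_{j=1}^{Q-1}\eta_j\wedge\eta_{j+1}.
$$

Its terms are conditionally orthogonal, so its conditional variance is at most

$$
C(Q\nu_ih^{2s}+\nu_i\omega_i^2+Q\nu_i^2)\le C(Q\nu_i^2+\omega_i^4).
$$

By (5) and $h\ge h_1$, the total is at most $C(\sigma^4N^{-2}h^{-3}+\rho_{\rm act}^2)\le C(h^{4s-2}+\rho_{\rm act}^2)$. Together with B.1, this proves the fixed and independent upper bounds in Theorem 5.2.

### B.4 Active sensing

Let $s\le1$. It suffices to use at most $CN$ measurements, since rescaling the budget changes the rates by constant factors. Take $n=\lceil1/b\rceil$ equal blocks and put

$$
r_j=2^{-j}/n,\qquad k_j=1+\lfloor\sigma^2r_j^{-2s}\rfloor.
$$

A mean of $k_j$ repeated measurements has noise $O(r_j^s)$. Use means of $k_0$ measurements as anchors, at total cost $nk_0=O(N)$.

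Let $J$ be the first index with $r_J^{2s-1}\le\rho_{\rm act}$, so $J=O(\log N)$. By Chen's relation, $A_i$ is the sum of three parts:

1. the area of the polygon $x_i,X_{t_i},X_{t_{i+1}},x_{i+1}$;
2. for each level $j<J$, the $2^j$ dyadic triangles $\triangle(X_u,X_{u+r_j/2},X_{u+r_j})$ in the block;
3. a remainder of size $O(r_J^{2s-1}/n)$.

The remainders sum to $O(\rho_{\rm act})$. Estimate the first part from fresh means of $k_0$ measurements at both ends. This estimate is unbiased and has variance $O(\omega_i^4)$.

A *draw* at level $j$ selects one of the $2^j$ triangles uniformly, averages $k_j$ fresh measurements at each vertex, and multiplies the resulting area by $2^j$. It is unbiased for the level sum and has second moment $O(r_j^{4s-2}/n^2)$. Set

$$
S=\sum_{j<J}r_j^{2s-1}\sqrt{k_j},\qquad N_j=\frac{Nr_j^{2s-1}}{S\sqrt{k_j}}.
$$

Then $\sum_jN_jk_j=N$ and $\sum_jr_j^{4s-2}/N_j=S^2/N$. Process the blocks in time order, treating the levels independently as follows.

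- If $N_j\ge n$, average $\lceil N_j/n\rceil$ draws in each block.
- If $1\le N_j<n$, make one draw in each block with probability $N_j/n$, and weight it by $n/N_j$. Close the level once it has made at least $2N_j$ draws.
- If $N_j<1$, the level is closed from the start.

A closed level contributes zero. Each level makes at most $3N_j$ draws, so the cost is always $O(N)$. The total conditional variance of the draws is $O(S^2/N)$.

By Chebyshev's inequality, level $j$ is ever closed with probability at most $1/N_j$. On that event it contributes total conditional bias $O(r_j^{2s-1})$. These sizes decrease geometrically, so the square of their sum over closed levels is at most a constant times the sum of their squares. The expected squared bias from closed levels is therefore also $O(S^2/N)$.

Finally, $r_j\ge(\sigma^2/N)^{1/(2s)}$ for $j<J$, and

$$
\frac S{\sqrt N}\le Cb^{2s-\frac12}+\frac\sigma{\sqrt N}\sum_{j<J}r_j^{s-1}.
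$$

For $s<1$ the sum is geometric, and the right side is $O(\rho_{\rm act})$. For $s=1$ the sum equals $J$. Proposition 4.3 gives the active upper bounds. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Perturbations that change the output

For a driver $X$, let $\lambda_t$ be the gradient of the terminal output with respect to the state at time $t$. Define the matrix $\beta_X^{jk}(t)=\lambda_t^\top[V_j,V_k](Z_t)$. By (Y2), it depends continuously on $X$, uniformly in $t$.

For $C^1$ drivers, the adjoint equation gives $\frac d{dt}\lambda_t^\top V_j(Z_t)=-(\beta_X\dot X)^j$. If $W$ is $C^1$ with $W_0=W_1=0$, integration by parts yields

$$
DF_X[W]=\sum_j\int_0^1\lambda_t^\top V_j(Z_t)\dot W_t^j\,dt=\int_0^1W_t^\top\beta_X(t)\dot X_t\,dt.\tag{7}
$$

Suppose that $\beta_X\dot X$ vanished for every smooth $X$ in the convex set $\bigcup_{0<a<1}a\mathcal X^s$. By (7), each such path would have the same output as its chord. Mollification and scaling approximate every member of $\mathcal X^s$ by such paths in $p'$-variation, for $p<p'<2$. By (Y2), $F$ would then not be path-dependent.

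Hence there is a smooth $X^\circ\in a\mathcal X^s$, with $a<1$, for which $\beta_{X^\circ}\dot X^\circ\not\equiv0$. After relabeling coordinates, both $(\beta_{X^\circ}\dot X^\circ)^1$ and $\beta^{12}_{X^\circ}$ are bounded away from zero on a closed interval $I\subset(0,1)$.

Place $\lfloor|I|/h\rfloor$ consecutive cells $[a_k,a_k+h)$ in $I$, and consider the drivers

$$
X=X^\circ+G+\sum_kW_k^{\epsilon_k},\qquad\epsilon_k\in\{+,-\}.\tag{8}
$$

For $s\le1$, identify the first two coordinates with $\mathbb C$. Fix a smooth loop $\gamma^+$, compactly supported in $(0,1)$, with $\int\gamma^+dt=0$ and $A(\gamma^+)^{12}=1$. Let $\gamma^-$ be its complex conjugate, and set

$$
W_k^\pm(t)=\eta h^se^{i\theta_k}\gamma^\pm\bigl((t-a_k)/h\bigr).
$$

The phases $\theta_k$ are arbitrary. The path $G$ vanishes at $0$ and $1$ and has $s$-Hölder seminorm at most $\eta^2$.

For $s>1$, take $G=0$. Let $W_k^\pm$ be $\pm\eta h^s$ times a fixed nonnegative smooth bump, rescaled to the cell and placed in the first coordinate.

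**Lemma C.1 (Effect of one sign).** *For a sufficiently small fixed $\eta$ and all sufficiently small $h$, the drivers (8) lie in $\mathcal X^s$ and share the same endpoint. After exchanging the labels $\pm$ if necessary, changing any one sign from $-$ to $+$ increases $F$ by at least $ch^\vartheta$.*

*Proof.* The perturbation is $O(\eta)$ in the seminorms defining the class, which gives admissibility. For small $\eta$, continuity keeps $\beta_X^{12}$ bounded away from zero on $I$, with its original sign. For $s>1$ the same holds for $(\beta_X\dot X)^1$, and integrating (7) along the segment between the two drivers proves the claim.

For $s\le1$, write $B=X^\circ+G$. On cell $k$,

$$
A(B+W_k^\pm)=A(B)+\int W_k^\pm\wedge dB\pm\eta^2h^{2s}\,e_1\wedge e_2.
$$

The integral against $X^\circ$ is $O(h^{s+2})$, because $W_k^\pm$ has mean zero. The integral against $G$ is $O(\eta^3h^{2s})$ by (Y1). The two drivers have the same state at the start of the cell and the same increment across it. By (Y2) and (Y3), their outputs differ by

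$$
2\eta^2h^{2s}\beta_X^{12}(a_k+h)+O(\eta^3h^{2s}+h^{3s}).
$$

The first term dominates when $\eta$ and then $h$ are small. ∎

### C.2 Deterministic and active policies

In this subsection, $G=0$ and $\theta_k=0$.

**Deterministic times.** Take $h=|I|/(2N)$. A fixed design misses at least $N$ cells. So does a deterministic adaptive policy run without noise on the driver with all signs negative. Changing the signs of the missed cells leaves the observations unchanged and increases $F$ by at least $cNh^\vartheta$. The risk is therefore at least $cN^{1-\vartheta}$.

**All policies.** With the same $h$, draw the signs independently and uniformly. Condition on the policy's randomness, the noise, and the signs of the visited cells. This fixes the observations, and at least $N$ signs remain independent and uniform. By Lemma C.1, the conditional covariance of $F$ with each of these signs is at least $ch^\vartheta$. Bessel's inequality bounds the conditional variance of $F$ below by $cNh^{2\vartheta}$. Every design therefore has risk at least

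$$
cN^{1/2-\vartheta}.\tag{9}
$$

**Active policies with noise.** Let $s\le1$, $\sigma>0$ and $h^s=c_0\sigma/\sqrt N$. Compare the two drivers with constant signs. By the chain rule, the relative entropy between the laws of the observations is at most $CNh^{2s}/\sigma^2=Cc_0^2$, for any policy. The outputs differ by at least $ch^{2s-1}$. For small $c_0$, Le Cam's two-point bound gives risk at least $c(\sigma^2/N)^{(2s-1)/(2s)}$. Together with (9), this proves the active lower bounds.

### C.3 Passive designs and random phases

Let $s\le1$. We use the squared Hellinger distance $\operatorname{Hel}^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex, subadditive over products and at most $2$. Total variation distance is at most $\operatorname{Hel}$.

Define two priors on the drivers (8). Under both, the phases are independent and uniform. On a specified set containing at least half the cells, the signs are all positive under the first prior and all negative under the second. Any other signs are negative. The path $G$ is either zero or the random path of C.4. Let $P_\pm$ be the two laws of the data.

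**Lemma C.2 (Reduction to testing).** *If $h$ is sufficiently small and $\operatorname{Hel}^2(P_+,P_-)\le1/4$, the risk of the design is at least $ch^{2s-1}$.*

*Proof.* By Lemma C.1, the prior means $F_\pm$ of $F$ differ by at least $ch^{2s-1}$. By (Y1)–(Y3), two admissible drivers that agree outside an interval of length $r$ have outputs within $Cr^{2s}$ of each other.

There are $O(1/h)$ phases, each acting on an interval of length $h$. The path $G$ of C.4 has $O(1/r_j)$ independent coefficients acting on intervals of length $O(r_j)$, for a geometric sequence of scales $r_j\le1/N$. By the Efron–Stein inequality, the prior standard deviations of $F$ are at most

$$
v=C(h^{2s-1/2}+N^{1/2-2s}).
$$

An estimator with risk $\mathfrak R$ satisfies $\|\widehat F-F_\pm\|_{L^2(P_\pm)}\le\mathfrak R+v$. The measures $P_\pm$ have common mass at least $1/2$, so $2(\mathfrak R+v)^2\ge(F_+-F_-)^2/4$. Thus $\mathfrak R+v\ge ch^{2s-1}$. The first part of $v$ is negligible for small $h$, and the second is at most $C\mathfrak R$ by (9). ∎

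First take $G=0$ and $\sigma>0$. Condition on the times and subtract $X^\circ$ from the data. The cells are then independent. Let $n_k$ be the number of times in cell $k$, and let $\operatorname{Hel}_k$ be the distance between its two laws.

If $n_k\le1$, the uniform phase makes these laws equal. In general, each law is a mixture of distributions $\frac12\mathcal N(w,\sigma^2I)+\frac12\mathcal N(-w,\sigma^2I)$ with $|w|^2\le Cn_kh^{2s}$. Such a distribution has $\chi^2$-divergence $\cosh(|w|^2/\sigma^2)-1$ from $\mathcal N(0,\sigma^2I)$. Since $\operatorname{Hel}^2\le\min\{2,\chi^2\}$, convexity and the triangle inequality give

$$
\operatorname{Hel}_k^2\le Cn_k(n_k-1)\,h^{4s}/\sigma^4.\tag{10}
$$

For independent times, $\mathbb E\sum_kn_k(n_k-1)\le N^2h$. For a fixed design, let the signs differ only on the less occupied half of the cells. There $n_k\le CNh$, so $\sum n_k^2\le CN^2h$. In both cases

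$$
\operatorname{Hel}^2(P_+,P_-)\le C(h/h_1)^{4s+1}.
$$

Taking $h$ to be a small multiple of $h_1$ gives risk at least $ch_1^{2s-1}$. With C.2, this completes the lower bound for fixed designs. It also covers independent times when $\sigma>N^{-s}$, since then $h_1\ge\max\{h_2,h_3\}$.

### C.4 Concealing the information in close pairs

Let $s\le1$, $\sigma\le N^{-s}$ and $h\le1/N$, and let the signs differ on all cells. Two accurate observations in one cell can reveal the orientation of its loop if the background path is known. We choose $G$ to conceal that background.

Fix $s'\in(1/2,s)$ and put $R=\max\{h,H\}\le1/N$. Let $r_j=2^jR$ for $0\le j\le j_*$, where $j_*$ is the last index with $r_j\le1/N$. Choose a smooth function $\chi$ equal to one on $[-2,2]$ and supported in $[-3,3]$. Define

$$
G(t)=\sum_{j=0}^{j_*}\alpha_j\sum_l\zeta_{jl}\,\chi(t/r_j-l),\qquad\alpha_j=c_1R^s2^{js'},
$$

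where $l$ ranges over the integers for which $[lr_j,(l+1)r_j]$ meets $I$. The coefficients $\zeta_{jl}\in\mathbb C$ are independent with density $\psi^4$, for a fixed smooth, compactly supported $\psi\ge0$.

For large $N$, the path $G$ vanishes near $0$ and $1$. Level $j$ has $s$-Hölder seminorm at most $C\alpha_jr_j^{-s}=Cc_12^{-j(s-s')}$. These bounds are summable, so for small $c_1$ the path $G$ is always allowed in (8).

**Selecting coefficients.** Condition on the times. Call a cell *crowded* if it contains at least two times, and at least three times in total lie within distance $4R$ of it. Any other cell with at least two times contains exactly two. Its *level* is the largest $j\le j_*$ for which no third time lies within distance $4r_j$ of the cell.

For a cell $k$ of level $j$, select the coefficient $\zeta_{jl}$ with $l=\lfloor a_k/r_j\rfloor$. Its bump equals one on the cell and vanishes at every observation time outside the cell. In particular, distinct cells select distinct coefficients.

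Reveal all unselected coefficients. Their law is the same under both priors, and revealing them can only increase the Hellinger distance. After the known terms are subtracted, the cells are independent. Observations outside the cells, and cells with at most one time, have the same law under both priors. For a crowded cell,

$$
\operatorname{Hel}_k^2\le Cn_k(n_k-1)(h/R)^{4s}.\tag{11}
$$

This is (10) if $R=H$, and it is trivial if $R=h$.

**Lemma C.3 (An isolated pair).** *A cell of level $j$ satisfies $\operatorname{Hel}_k^2\le C(h/R)^{4s}2^{-2js'}$.*

*Proof.* Only the first two coordinates matter. The two observations are

$$
\alpha_j\zeta+e^{i\theta}w_1+\sigma\xi_1,\qquad\alpha_j\zeta+e^{i\theta}w_2+\sigma\xi_2,\qquad|w_1|,|w_2|\le Ch^s,
$$

and the two priors differ by conjugating $w_1,w_2$. Pass to the average and the difference, whose noises are independent. Removing the noise from the average can only increase the distance. It therefore suffices to consider

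$$
U=\zeta+\mu,\qquad D=e^{i\theta}(w_2-w_1)+\sigma(\xi_2-\xi_1),\qquad
\mu=\frac{e^{i\theta}(w_1+w_2)}{2\alpha_j}.
$$

Here $|\mu|\le C(h/R)^s2^{-js'}$. By rotation invariance, $(\zeta,D)$ has the same law under both priors. We compare the law of $(U,D)$ under either prior with this common law.

By convexity, we may condition on $\theta$ modulo $\pi$. The remaining randomness in the phase is a fair sign. Write the two conditional laws of $D$ as $(1\pm\varrho)\,d\nu$, where $\nu$ is their average. They are Gaussian laws, or point masses if $\sigma=0$, whose means differ by $O(h^s)$. Hence

$$
\int\varrho^2d\nu\le\operatorname{Hel}^2\bigl((1+\varrho)\nu,(1-\varrho)\nu\bigr)\le C\min\{1,h^{2s}/\sigma^2\}=C(h/R)^{2s}.
$$

Define functions $a(u)$ and $e(u)$ by $\psi^2(u\mp\mu)=a\pm e$. With respect to $du\,d\nu$, the density of $(\zeta,D)$ is $\psi^4$, and that of $(U,D)$ is

$$
f=\tfrac12(a+e)^2(1+\varrho)+\tfrac12(a-e)^2(1-\varrho)=a^2+e^2+2ae\varrho.
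$$

Smoothness gives $|a-\psi^2|\le C|\mu|^2$ and $|e|\le C|\mu|$. Factoring $e$ as a difference of squares gives $e^2\le C|\mu|^2a$. Where $a>0$, we have $|\sqrt f-a|\le|f-a^2|/a$. Where $a=0$, we have $f=0$. Therefore

$$
|\sqrt f-\psi^2|\le C(|\mu|^2+|\mu||\varrho|).
$$

The left side vanishes unless $u$ lies in one of three translates of the support of $\psi$. Its squared integral is thus at most

$$
C|\mu|^2\Bigl(|\mu|^2+\int\varrho^2d\nu\Bigr)\le C(h/R)^{4s}2^{-2js'}.
$$

The triangle inequality completes the proof. ∎

**Independent times.** Two given times fall in the same cell with probability at most $h$. A given third time falls within distance $r\ge h$ of that cell with probability at most $3r$. The expected sum of $n_k(n_k-1)$ over crowded cells is therefore $O(N^3hR)$.

A cell of level $j<j_*$ has a third time within distance $8r_j$, so the expected number of such cells is $O(N^3hr_j)$. The same bound holds at level $j_*$, because $N^2h\le2N^3hr_{j_*}$. By (11), Lemma C.3 and $2s'>1$,

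$$
\begin{aligned}
\operatorname{Hel}^2(P_+,P_-)
&\le CN^3hR\,(h/R)^{4s}\sum_{j\ge0}2^{j(1-2s')}\\
&\le CN^3h^{4s+1}R^{1-4s}
=C\min\bigl\{(h/h_3)^2,\ (h/h_2)^{4s+1}\bigr\},
\end{aligned}
$$

where the second entry is infinite if $\sigma=0$. Take $h$ to be a small multiple of $\max\{h_2,h_3\}$. Lemma C.2 gives risk at least $c\max\{h_2,h_3\}^{2s-1}$. Together with C.2 and C.3, this proves all the lower bounds in Theorems 5.1 and 5.2.

**Dirichlet gaps.** Here $\sigma=0$ and $R=h$. For large $N$, one gap has density at most $CN^\kappa u^{\kappa-1}$, and two gaps have joint density at most $CN^{2\kappa}(uv)^{\kappa-1}$.

A cell with at least two times contains a gap of length at most $h$. If a third time lies within distance $r\ge h$ of the cell, some such gap is adjacent to a gap of length at most $2r$. The expected numbers of cells of these two kinds are at most $CN(Nh)^\kappa$ and $CN(Nh)^\kappa(Nr)^\kappa$, respectively.

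Use the bound $\operatorname{Hel}_k^2\le2$ for crowded cells and Lemma C.3 for the others. Since $Nr_{j_*}>1/2$,

$$
\operatorname{Hel}^2(P_+,P_-)\le CN(Nh)^{2\kappa}\sum_{j\ge0}2^{j(\kappa-2s')}\le CN(Nh)^{2\kappa}.
$$

Take $h$ to be a small multiple of $N^{-1-1/(2\kappa)}$. Lemma C.2 and (9) give the lower bound in Theorem 5.3. ∎
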